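# Hardness of Optimistic Budgeted Uncertainty: A Short Proof by Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the optimistic model of budgeted uncertainty, due to Guillaume, Kasperski and Zieliński, is considered. Their main theorem says that the resulting problem is strongly NP-hard and, unless P = NP, not at all approximable, even when the variables range over the unit cube and every budget is 0 or 1. A short proof of this theorem is given. It is a reduction from vertex cover with one uncertain constraint per edge and a single deterministic constraint. No variable has to be forced to an integer value.

**Keywords:** Robust optimization · Budgeted uncertainty · Computational complexity

## 1 Introduction

This paper is concerned with the complexity of the following problem, which is model (6) in [4]:

$$
\begin{aligned}
\max\;& \mathbf c^T\mathbf x\\
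\text{s.t.}\;& \sum_{j\in[n]}(\hat a_{ij}+\delta_{ij}\Delta_{ij})x_j\le b_i && i\in[m],\\
& \sum_{j\in[n]}\delta_{ij}=\Gamma_i && i\in[m],\\
& \delta_{ij}\in\{0,1\} && i\in[m],\ j\in[n],\\
& \mathbf x\in\mathbb X .
\end{aligned}
\tag{1}
$$

Here $[n]=\{1,\dots,n\}$ and $\mathbb X\subseteq\mathbb R^n_+$ is bounded. Each constraint coefficient has a *nominal value* $\hat a_{ij}$ and a *deviation* $\Delta_{ij}\ge 0$. The integer $\Gamma_i$, called the *budget*, says how many coefficients of the $i$th constraint are increased by their deviations.

Budgets were introduced by Bertsimas and Sim [2], who let an adversary pick the deviating coefficients. In (1) they are picked by the decision maker. This optimistic model was proposed by Guillaume, Kasperski and Zieliński [4]. A related one, which combines optimistic and pessimistic budgets, appears in [6].

The main theorem of [4] states that (1) is strongly NP-hard and not at all approximable, even for $\mathbb X=[0,1]^n$ and $\Gamma_i\in\{0,1\}$. The proof given there, the only one known to us, is a reduction from 3-SAT. It introduces two continuous variables for each boolean one, shows that a gadget forces them to complementary 0–1 values, and then adds relaxed clause constraints. The gadget also needs the budget to be spent on two designated coefficients, which (1) does not require (see Sect. 3.1).

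We prove the theorem for (1) exactly as written. The gadget, the paired variables and the integrality step all disappear: a vertex cover is read off from any solution of positive value as the set of its small coordinates. For the variant in which the budget can be spent only on coefficients with positive deviation, the argument shrinks further, to one homogeneous inequality per edge. We also reprove the theorem of [4] on uncertain right hand sides.

Some ingredients are borrowed. The idea of a gap between the values 0 and 1, carried by one auxiliary variable, comes from [4]. Obtaining a cover by comparing coordinates with a threshold is the standard rounding step for vertex cover [5]. A reduction from vertex cover to a related problem, optimization over a cube with forbidden faces, can be found in [1].

## 2 Preliminaries

The binary variables can be removed from (1) when the budgets are 0 or 1. A constraint with $\Gamma_i=0$ is an ordinary linear inequality. If $\Gamma_i=1$, then exactly one term $\Delta_{ij}x_j$ is added to the left hand side, and it is best to add the smallest one. So such a constraint is equivalent to

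$$
\hat{\mathbf a}_i^T\mathbf x+\min_{j\in[n]}\Delta_{ij}x_j\le b_i. \tag{2}
$$

The only external result we use is the NP-completeness of VERTEX COVER [3]. Its input is a graph $G=(V,E)$ with $E\neq\emptyset$ and an integer $k$ with $1\le k\le |V|$. The question is whether $G$ has a *cover* of size at most $k$, that is, a set of at most $k$ vertices meeting every edge.

A maximization problem is *not at all approximable* if, unless P = NP, no polynomial time algorithm always returns a feasible solution of value at least $OPT/\rho$. Here $\rho\geq 1$ is an arbitrary finite ratio, which may depend on the instance.

Each proof below turns $(G,k)$, in polynomial time, into a feasible instance with $\mathbf c\ge\mathbf 0$ and polynomially bounded integer data such that

$$
OPT>0\iff G\text{ has a cover of size at most }k. \tag{3}
$$

This gives both strong NP-hardness and inapproximability. Indeed, an exact or approximate algorithm returns a solution of positive value precisely when $OPT>0$, and thus solves VERTEX COVER.

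## 3 Uncertain Constraint Coefficients

In this section we prove the main result, which is Theorem 1 of [4].

**Theorem 1.** *Problem (1), restricted to $\mathbb X=[0,1]^n$ and $\Gamma_i\in\{0,1\}$ for all $i\in[m]$, is strongly NP-hard and not at all approximable.*

*Proof.* Given $(G,k)$, take a variable $x_v\in[0,1]$ for each $v\in V$ and one more variable $x_0\in[0,1]$. Put $\theta=1-\frac1{2k}$. For $e\in E$ and $j\in V\cup\{0\}$, let $\Delta_{ej}=1$ if $j$ is an endpoint of $e$, and $\Delta_{ej}=2$ otherwise. Maximize $x_0$ subject to

$$
\sum_{v\in V}(1-x_v)\le \tfrac12, \tag{4}
$$

$$
\min_{j\in V\cup\{0\}}\Delta_{ej}x_j\le\theta x_0\qquad e\in E. \tag{5}
$$

Constraint (4) has budget 0. Each constraint (5) has the form (2), with nominal part $-\theta x_0$ and right hand side 0. Multiplying the constraints by $2k$ makes all data integers of absolute value at most $4k|V|$. The point with $x_0=0$ and all $x_v=1$ is feasible. It remains to check (3).

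If $C$ is a cover with $|C|\le k$, set $x_v=\theta$ for $v\in C$ and set all other variables, including $x_0$, to 1. The sum in (4) is $|C|/(2k)\le\frac12$, and (5) holds because $e$ has an endpoint in $C$. Hence $OPT=1$.

Conversely, let $\mathbf x$ be feasible with $x_0>0$, and let $C=\{v\in V: x_v\le\theta\}$. Each vertex of $C$ contributes at least $\frac1{2k}$ to the sum in (4), so $|C|\le k$. By (4), every $x_v$ is at least $\frac12$, so $2x_j\ge x_0>\theta x_0$ for all $j\in V\cup\{0\}$. The minimum in (5) is therefore attained at an endpoint $v$ of $e$, and $x_v\le\theta x_0\le\theta$. Thus $C$ meets every edge. $\square$

### 3.1 Restricted Budgets

In [2] the budget of a constraint refers only to its uncertain coefficients. Accordingly, one may add to (1) the condition

$$
\delta_{ij}=0\quad\text{whenever }\Delta_{ij}=0. \tag{6}
$$

The 3-SAT reduction in [4] is valid under this condition, but it does not work for (1) as written. Its gadget for the literal variables $x_j,\bar x_j$ is

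$$
(-1+2\delta_{1j})x_j+(-1+2\delta_{2j})\bar x_j\le-1,\qquad \delta_{1j}+\delta_{2j}=1,
$$

and its objective is $1-t$, where $t$ relaxes the clause constraints. In (1) the unit of budget may also be placed on the coefficient of $t$. The gadget then reads $x_j+\bar x_j\ge1$, so setting $t=0$ and all literal variables to 1 gives the value 1 for every formula.

The proof of Theorem 1 applies with or without (6), since all deviations in (5) are positive. Under (6), the setting of the earlier proof, we can also drop the auxiliary variable and the deterministic constraint.

**Proposition 1.** *Problem (1) with condition (6) is strongly NP-hard and not at all approximable, even if $\mathbb X=[0,1]^n$, and $\Gamma_i=1$ and $b_i=0$ for all $i\in[m]$.*

*Proof.* Maximize $s=\sum_{w\in V}x_w$ over $[0,1]^V$ subject to

$$
\sum_{w\in V}x_w-kx_u-kx_v+\min\{kx_u,kx_v\}\le0\qquad \{u,v\}\in E.
$$

This constraint has budget 1, deviation $k$ at $u$ and $v$, and deviation 0 elsewhere. It says that $\max\{x_u,x_v\}\ge s/k$. The zero vector is feasible, and so is the characteristic vector of any cover of size at most $k$, which has $s>0$. Conversely, if $\mathbf x$ is feasible and $s>0$, then $\{v: x_v\ge s/k\}$ is a cover with at most $k$ vertices. This proves (3). $\square$

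## 4 Uncertain Right Hand Sides

We now turn to model (17) in [4]. The coefficients are known exactly, and a single budget $\Gamma$ applies to the right hand sides:

$$
\begin{aligned}
\max\;& \mathbf c^T\mathbf x\\
\text{s.t.}\;& \sum_{j\in[n]}a_{ij}x_j\le \hat b_i-\delta_i\Delta_i && i\in[m],\\
& \sum_{i\in[m]}\delta_i=\Gamma,\\
& \boldsymbol\delta\in\{0,1\}^m,\quad \mathbf x\in\mathbb X .
\end{aligned}
\tag{7}
$$

The original proof of the next result, Theorem 2 of [4], also goes through 3-SAT and a gadget forcing 0–1 values. The argument below does not depend on Sect. 3.

**Theorem 2.** *Problem (7), with $\mathbb X$ a bounded polyhedron given by linear inequalities, is strongly NP-hard and not at all approximable.*

*Proof.* Let $\mathbb X$ consist of the points of $[0,1]^{V\cup\{0\}}$ with $x_u+x_v\ge x_0$ for all $\{u,v\}\in E$. Maximize $x_0$ subject to $x_v\le1-\delta_v$ for $v\in V$, with $\Gamma=|V|-k$. A point of $\mathbb X$ is then feasible exactly when the set $C=\{v\in V:x_v>0\}$ has at most $k$ elements. In particular, the zero vector is feasible.

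The characteristic vector of a cover of size at most $k$, together with $x_0=1$, is feasible. Conversely, if $\mathbf x$ is feasible and $x_0>0$, then $C$ meets every edge. This proves (3). $\square$

## 5 Conclusion

We have shown that the hardness of the optimistic budgeted model follows directly from vertex cover. A constraint with budget 1 is a disjunction, so it can express that one endpoint of an edge is selected. One linear inequality bounds the number of selected vertices and also prevents the budget from being spent on any other vertex. The proof covers the unit cube with budgets in $\{0,1\}$, whether or not the budget may be placed on coefficients without deviation.

Our reductions use an unbounded number of uncertain constraints. They therefore say nothing about the continuous knapsack problem with a single uncertain constraint, whose complexity was left open in [4].
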